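# Beneath the Pseudoweight Layers: Light Pseudocodewords of Exponential Number and Exponential Cover Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal pseudocodewords of a random $(j,k)$-regular low-density parity-check (LDPC) code of length $n$ are studied for fixed $3\le j<k$. It is shown that, with probability tending to one, exponentially many of them have AWGN-pseudoweight $O(n^\beta)$, where $\beta<1$ is the canonical completion exponent, and yet appear in no graph cover of subexponential degree. Both exponential orders are best possible. As a result, the union bound for linear-programming decoding diverges at every fixed signal-to-noise ratio, and graph-cover decoding reproduces linear-programming decoding on all channel outputs only if exponentially large covers are allowed. It is also shown that every cone $\{\mathbf y\ge \mathbf 0:\mathbf G\mathbf y=\mathbf 0\}$, with $\mathbf G$ a $\{0,\pm1\}$-matrix of order up to a small multiple of $\sqrt{n/\log n}$, is a projection of a face of the fundamental cone.

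## I. Introduction

The linear-programming (LP) decoder of an LDPC code fails when a pseudocodeword is cheaper than the transmitted word [2], [3]. Pseudocodewords are projections of codewords in finite covers of the Tanner graph, and they generate the *fundamental cone* [3], [4]. The decision region of the transmitted word has one facet for each extreme ray of this cone. These rays are the *minimal pseudocodewords* [5], and their pseudoweights on the additive white Gaussian noise (AWGN) channel give the terms of the union bound [6].

In [1], Flanagan sorted the pseudocodewords of the $(j,k)$-regular ensemble into layers according to the cover degree $M$, and studied the growth rate of the pseudoweight distribution in each fixed layer. On the other hand, Vontobel and Koetter [3, Proposition 49] used the *canonical completion* to show that every $(j,k)$-regular code with $3\le j<k$ has a pseudocodeword of AWGN-pseudoweight $O(n^\beta)$, where

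$$
\beta=\frac{2\log(j-1)}{\log\big((j-1)(k-1)\big)}<1 .
$$

As noted in [1], such light pseudocodewords are missed by the fixed-layer analysis, and the bound of [3] says nothing about their multiplicity. This leaves two questions: how many light minimal pseudocodewords are there, and in which layers do they lie?

Kelley and Sridhara [7] bounded the cover degree needed for irreducible pseudocodewords in terms of a finite, graph-dependent parameter. For cycle codes, LP pseudocodewords are half-integral [8]. For random regular codes with $j\ge3$, the linear stopping distance [9] forces a pseudocodeword of pseudoweight $O(n^\beta)$ to have degree $\Omega(n^{1-\beta})$. We know of no earlier superpolynomial lower bound for these codes, on either the degree or the number of such pseudocodewords.

In this paper we determine both orders of growth. For all fixed $3\le j<k$, almost every code has $e^{\Theta(n)}$ minimal pseudocodewords of pseudoweight $O(n^\beta)$ whose degree is $e^{\Theta(n)}$ (Theorem 1). We also show that the fundamental cone of almost every code is universal for systems of order up to a small multiple of $\sqrt{n/\log n}$ (Theorem 2). Universality is known for transportation polytopes [10] and local marginal polytopes [11], but there the instance is built to order, whereas here one random graph serves for all systems.

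In a graph built to order, exponential degree is easily produced by chaining gadgets which double a value. Each gadget needs a cycle, however, and a random graph has few short cycles. Our main tool is instead an arithmetic lemma. It shows that a linear number of randomly wired additions can define an integer vector with exponentially large coprime entries.

Several ingredients are borrowed. We use the canonical completion [3], the passage from real solutions to pseudocodewords by taking absolute values [12], an $\ell_1$ estimate for expanders [13], and depth-first search for long paths [14]. The control of primes through a fixed minor follows an idea from the theory of random integer matrices [15], together with Odlyzko's counting argument [16].

## II. Preliminaries and Notation

Logarithms are natural unless a base is shown, and $[f]=\{1,\dots,f\}$. Let $\mathbf H$ be a binary parity-check matrix with $n$ columns. We call the nodes of its Tanner graph *variables* and *checks*, and write $\mathcal I_c$ for the set of neighbors of the check $c$.

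**Definition 1** ([4]). A vector $\mathbf z\in\mathbb Z^n$ is a *degree-$M$ pseudocodeword* if some $M$-cover of the Tanner graph has a codeword in which exactly $z_i$ copies of variable $i$ carry a one, for each $i$. In particular, $0\le z_i\le M$.

**Definition 2** ([4]). The *fundamental cone* $\mathcal K(\mathbf H)$ consists of the vectors $\boldsymbol\nu\ge\mathbf 0$ such that

$$
\nu_i\le\sum_{l\in\mathcal I_c\setminus\{i\}}\nu_l\qquad\text{for all checks } c \text{ and all } i\in\mathcal I_c .
$$

It contains every pseudocodeword. The *AWGN-pseudoweight* of $\boldsymbol\nu\neq\mathbf 0$ is $w(\boldsymbol\nu)=\|\boldsymbol\nu\|_1^2/\|\boldsymbol\nu\|_2^2$.

**Definition 3.** A *minimal pseudocodeword* is an extreme ray of $\mathcal K(\mathbf H)$. Its *degree* is the least $M$ for which it contains a nonzero degree-$M$ pseudocodeword.

We first record the elementary upper bounds.

**Proposition 1.** A $(j,k)$-regular matrix has at most $2^{(j+1)n}$ minimal pseudocodewords, each of degree at most $k^{n/2+1}$.

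*Proof.* A ray is determined by which of the $(j+1)n$ defining inequalities are tight on it. It solves $n-1$ independent equations whose rows have norm at most $\sqrt k$. By Cramer's rule and Hadamard's inequality, it contains an integer vector $\mathbf z\ne\mathbf 0$ with entries at most $k^{n/2}$.

At each check, the numbers $2z_i$ have an even sum and none exceeds the sum of the others. They are therefore the degrees of a loopless multigraph with at most $M=k\max_i z_i$ edges. Label $2z_i$ of the $M$ copies of variable $i$ with a one. Join the copies so that each edge of the multigraph supplies two ones to its own copy of the check. This gives a codeword of an $M$-cover. ∎

The next observation concerns a single parity check.

**Proposition 2.** Let $\boldsymbol\nu$ be a sum of vectors in the fundamental cone of a single check. Suppose that $\sum_i\sigma_i\nu_i=0$ with $\sigma_i=\pm1$, and that either $\boldsymbol\nu=\mathbf 0$ or one of the two signs occurs exactly once on the support of $\boldsymbol\nu$. Then every summand vanishes wherever $\boldsymbol\nu$ does, and satisfies the same equation. The condition on the signs is automatic if $\boldsymbol\nu$ has at most three nonzero entries.

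*Proof.* The claim on supports follows from nonnegativity. On vectors with that support, the linear form is, up to sign, one of the forms defining the cone. It has the same weak sign on all summands and vanishes on their sum. ∎

Finally, let $V\subseteq\mathbb R^f$ be a rational subspace of dimension $d$, with orthogonal projection $P$. The lattice $\Lambda=V\cap\mathbb Z^f$ has a fundamental cell of volume $\det\Lambda\ge1$. We use three standard facts.

- **(L1)** If $\mathbf a\in\mathbb Z^f$ is not orthogonal to $V$, and $g(\mathbf a)=\gcd\{\mathbf a\cdot\mathbf v:\mathbf v\in\Lambda\}$, then
$$\det(\Lambda\cap\mathbf a^\perp)=\det\Lambda\cdot\|P\mathbf a\|_2/g(\mathbf a).$$
Indeed, the lattice hyperplanes parallel to $\mathbf a^\perp$ are spaced $g(\mathbf a)/\|P\mathbf a\|_2$ apart.
- **(L2)** $\Lambda$ contains $d$ linearly independent vectors whose $\ell_\infty$ norms have product at most $\det\Lambda$ [17].
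- **(L3)** A lattice of rank $N$ containing $N$ independent vectors of $\ell_\infty$ norm at most $L$ has a basis of $\ell_\infty$ norm at most $NL$ [18, Chapter V].

## III. Minimal Pseudocodewords of the Regular LDPC Code Ensemble

In the ensemble $\mathcal M_n$, the sockets of $n$ variables of degree $j$ and of $nj/k$ checks of degree $k$ are matched uniformly at random, conditioned on having no parallel edges. We write w.h.p. for "with probability tending to one". The conditioning event has probability bounded away from zero, so we may ignore it when showing that a graph property holds w.h.p.

Our main result is the following.

**Theorem 1.** Fix $3\le j<k$. There are constants $a,A>0$ such that w.h.p. a code from $\mathcal M_n$ has at least $e^{an}$ minimal pseudocodewords, each of which has AWGN-pseudoweight at most $An^\beta$ and degree at least $e^{an}$.

By Proposition 1, the number and the degree are optimal up to the constant in the exponent. The same construction gives a second result.

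**Theorem 2.** Fix $3\le j<k$. There is a constant $a'>0$ such that w.h.p. the following holds for all $N\le a'\sqrt{n/\log n}$ and all $\mathbf G\in\{0,\pm1\}^{N\times N}$. Some face of $\mathcal K(\mathbf H)$ has $\{\mathbf y\ge\mathbf 0:\mathbf G\mathbf y=\mathbf 0\}$ as its projection onto $N$ of the coordinates.

We first prove the arithmetic lemma, then find the wiring that it requires in the Tanner graph, and finally combine the two.

### A. Sparse equations with a large solution

Consider a random sequence $i_1,i_2,\ldots\in[f]$, whose terms we call *taps*, such that for all $S\subseteq[f]$

$$
\frac{|S|}{f}-\eta\;\le\;\Pr(i_t\in S\mid i_1,\dots,i_{t-1})\;\le\;\frac{2|S|}{f}. \tag{1}
$$

**Lemma 1.** There are absolute constants $\eta,a_0>0$ and $K_0\ge1$ for which the following holds w.h.p. as $f\to\infty$. An initial interval of at most $K_0f$ positions can be cut into consecutive blocks $\mathcal B_0,\dots,\mathcal B_q$, and there are coefficients $\xi_t\in\{0,\pm1\}$ and a vector $\mathbf v\in\mathbb Z^f$ with coprime entries, such that:

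1. the real solutions of
$$\sum_{t\in\mathcal B_l}\xi_t x_{i_t}=0,\qquad l=1,\dots,q, \tag{2}$$
which vanish outside the support of $\mathbf v$ are exactly the multiples of $\mathbf v$;
2. $\|\mathbf v\|_\infty\ge e^{a_0f}$, and $\mathbf v$ has at least $a_0f$ nonzero entries;
3. every index in the support of $\mathbf v$ occurs at least twice in $\mathcal B_0$.

*Proof.* We first impose equations which make all solutions spread out. We then lower the rank of the solution lattice, one equation at a time, while making its determinant exponentially large.

*Step 1: the initial equations.* Put $b=10^4$. Let $\mathcal B_0$ consist of $bf$ positions, and let it be followed by $\lfloor f/4\rfloor$ *initial blocks* of length $b$. Take $\eta\le1/20$.

While more than $f/4$ indices have occurred fewer than $100$ times, each tap hits one of them with probability at least $1/5$. There can be at most $100f$ such hits. Hence w.h.p. $3f/4$ indices occur at least $100$ times in $\mathcal B_0$, and the same is true of the union of the initial blocks. Let $F$ be the set of indices with both properties, so that $|F|\ge f/2$.

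In the initial blocks, call the first $100$ occurrences of each $i\in F$ *active*. Give them coefficient $1$, and give all other taps coefficient $0$. Let $\Lambda_0$ be the lattice of integer vectors, supported on $F$, which satisfy the resulting equations. Its rank is at least $f/4$, and $\det\Lambda_0\le b^{f/4}$ by (L1).

By (1), the probability that some $u$-element set $S$ receives $3u$ disjoint pairs of taps, each pair lying in one initial block, is at most

$$
\binom fu\binom{fb^2}{3u}\Big(\frac{2u}{f}\Big)^{6u}\le\Big(\frac{64e\,b^6u^2}{f^2}\Big)^u .
$$

For a small absolute constant $\theta>0$, the sum over $1\le u\le3\theta f$ tends to zero. A block with $x\ge2$ taps in $S$ contains at least $x/3$ disjoint pairs. So w.h.p.:

(∗) If $1\le|S|\le3\theta f$, fewer than $9|S|$ taps in $S$ share their initial block with another tap in $S$.

This has two consequences.

**(S1)** *For every prime $p$, a vector of $\Lambda_0$ which is nonzero modulo $p$ has at least $\theta f$ entries which are nonzero modulo $p$.*

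Otherwise, apply (∗) to its support modulo $p$. Some equation contains exactly one active tap from that support, which is impossible.

**(S2)** *If $P$ projects onto a $d$-dimensional subspace of the span of $\Lambda_0$, then $\|P\mathbf e_i\|_2\ge d/(2f)$ for at least $\theta f$ indices $i$.*

To see this, take $\mathbf x$ in the span of $\Lambda_0$. Order $F$ by decreasing $|x_i|$, and cut it into groups $S_0,S_1,\ldots$ of size $u=\lceil\theta f\rceil$. Give an active tap at $i$ the weight $|x_i|$. In each block with an active tap in $S_0$, designate as *leading* one active tap whose index comes first in the order.

By (∗), for each $h\le u$, fewer than $9h$ active taps of the first $h$ indices are not leading. Summation by parts bounds the weight of the non-leading taps in $S_0$ by $9\|\mathbf x_{S_0}\|_1$. The leading taps therefore weigh at least $91\|\mathbf x_{S_0}\|_1$. For $l\ge1$, these blocks contain at most $18u$ active taps in $S_l$, each of weight at most $\|\mathbf x_{S_{l-1}}\|_1/u$. In each equation, the leading weight is at most the sum of the other weights. Hence

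$$
91\|\mathbf x_{S_0}\|_1\le9\|\mathbf x_{S_0}\|_1+18\|\mathbf x\|_1 .
$$

Thus any $u$ coordinates carry at most a quarter of $\|\mathbf x\|_1$.

Average this statement over a standard Gaussian vector in the subspace. It follows that any $u$ of the numbers $\|P\mathbf e_i\|_2$ carry at most a quarter of their sum. That sum is at least $\sum_i\|P\mathbf e_i\|_2^2=d$. So the $(u+1)$-st largest of them is at least $3d/(4f)$, which proves (S2).

From now on let $\eta\le\kappa:=\theta/2$. Each tap then hits any given set of $\theta f$ indices with conditional probability at least $\kappa$.

*Step 2: one further equation.* We shall choose absolute constants $C_1,r_0,d_0,K$, in this order. Suppose that the current solution lattice $\Lambda\subseteq\Lambda_0$ has rank $d>d_0$ and satisfies $\det\Lambda\le K^{2f}$. Put

$$
r=r_d=\min\Big\{r_0+\big\lceil2\log_2(f/d)\big\rceil,\ \big\lfloor d/(2C_1)\big\rfloor\Big\},\qquad N=N_d=C_1r\le d/2 .
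$$

By (L2), $\Lambda$ contains $N$ independent vectors of $\ell_\infty$ norm at most $K^{4f/d}$. By (L3), the lattice of all integer points in their span has a basis with entries at most $L=NK^{4f/d}$ in absolute value. Let $\mathbf w_i\in\mathbb Z^N$ list the $i$-th entries of these basis vectors.

The basis stays independent modulo every prime $p$. By (S1), for every proper subspace $W\subset\mathbb F_p^N$, the next tap $i$ therefore satisfies

$$
\Pr(\mathbf w_i\bmod p\notin W\mid\text{earlier taps})\ge\kappa. \tag{3}
$$

A *trial* reads fresh taps in two phases. Taps which are not retained receive coefficient zero.

In the first phase, retain $K$ taps with $\|P\mathbf e_i\|_2\ge d/(2f)$. Choose their signs greedily, so that $\mathbf a_0=\sum\pm\mathbf e_i$ satisfies $\|P\mathbf a_0\|_2\ge\sqrt K\,d/(2f)$. Let $\mathbf u_0=\sum\pm\mathbf w_i$ be the corresponding sum. If $\mathbf u_0=\mathbf 0$, add one more tap with $\mathbf w_i\neq\mathbf 0$, using a sign which does not decrease $\|P\mathbf a_0\|_2$.

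In the second phase, retain a tap whenever its vector $\mathbf w_i$ is independent over $\mathbb Q$ of $\mathbf u_0$ and of the vectors already retained in this phase. Stop after $N-1$ such taps. For the $l$-th of them, choose the sign in $\mathbf a_l=\pm\mathbf e_i$ so that $P\mathbf a_l\cdot P\mathbf a_0\ge0$, and let $\mathbf u_l=\pm\mathbf w_i$ have the same sign.

By (S2) and (3), a trial reads at most $(K+N)/\kappa$ taps on average. For every $\boldsymbol\omega\in\{0,1\}^{N-1}$, the row $\mathbf a=\mathbf a_0+\sum_l\omega_l\mathbf a_l$ satisfies

$$
\|P\mathbf a\|_2\ge\sqrt K\,d/(2f). \tag{4}
$$

Moreover, $g(\mathbf a)$ divides every entry of $\mathbf u_0+\sum_l\omega_l\mathbf u_l$. We now bound $g(\mathbf a)$ for a uniformly random $\boldsymbol\omega$.

Let $I_1$ be a nonzero $r\times r$ minor of $(\mathbf u_1,\dots,\mathbf u_r)$. Let $\Delta$ be the gcd of all $r\times r$ minors of $(\mathbf u_1,\dots,\mathbf u_{N-1})$. Then $\Delta$ divides $I_1$, and $|I_1|\le(rL)^r$.

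Fix a prime $p$. Apply (3) to the reduction modulo $p$ of the integer points in the span of $\mathbf u_0,\dots,\mathbf u_{l-1}$. A tap outside this subspace is retained and raises the rank modulo $p$. Thus each $\mathbf u_l$ raises that rank with conditional probability at least $\kappa$. If $C_1$ is large, then, given $\mathbf u_0,\dots,\mathbf u_r$, the final rank is below $r$ with probability at most $2^{-r}$. Only in that case does $p$ divide $\Delta$. Summing over the prime factors of $I_1$, with multiplicity, gives

$$
\mathbb E\log\Delta\le2^{-r}r\log(rL).
$$

Next put $I_2=\det(\mathbf u_0,\dots,\mathbf u_{N-1})$. This integer is nonzero and $|I_2|\le(K+1)(NL)^N$. A column operation shows that $g(\mathbf a)$ divides $I_2$, whatever $\boldsymbol\omega$ is.

Let $p^h$ be the exact power of $p$ dividing $\Delta$. Choose an $r\times r$ minor of $(\mathbf u_1,\dots,\mathbf u_{N-1})$ which is not divisible by $p^{h+1}$, and fix the $\omega_l$ outside its $r$ columns. At most one choice of the remaining $r$ bits makes $p^{h+1}$ divide $g(\mathbf a)$. Indeed, the difference of two such choices is a nonzero $\{0,\pm1\}$-vector annihilated by the submatrix modulo $p^{h+1}$. Multiplying by the adjugate would show that $p^{h+1}$ divides the minor.

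Thus $p^{h+1}$ divides $g(\mathbf a)$ with probability at most $2^{-r}$. Summing over primes,

$$
\mathbb E\log g(\mathbf a)\le\mathbb E\log\Delta+2^{-r}\,\mathbb E\log|I_2|\le C_2\,2^{-r/2}\,\frac fd\log K ,
$$

where $C_2$ depends only on $C_1$.

By Markov's inequality, with probability at least $1/2$ the trial uses at most $4(K+N)/\kappa$ taps and admits a choice of $\boldsymbol\omega$ with

$$
\log g(\mathbf a)\le4C_2\,2^{-r_d/2}\,\frac fd\log K. \tag{5}
$$

We cut off each trial at this length. A successful trial is a block contributing the equation $\mathbf a\cdot\mathbf x=0$, which lowers the rank by one. An unsuccessful trial is a block with zero coefficients, and we try again.

*Step 3: summation.* Continue until the rank is $d_0$. We have

$$
\sum_{d_0<d\le f}\frac{2^{-r_d/2}}{d}\le2^{-r_0/2}+\sum_{d>d_0}2^{1/2-d/(4C_1)} .
$$

Choose $r_0$ and $d_0\ge2C_1$ so large that the bounds (5) sum to at most $(f\log K)/100$. This choice does not depend on $K$.

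Note that $\sum_dN_d=O(f)$ and $\sum_dN_d^2=O(f)$. By (L1), each step multiplies the determinant by at most $K+N_d$. For large $K$, the assumption $\det\Lambda\le K^{2f}$ therefore holds throughout. The number of trials at each step is dominated by a geometric variable of mean $2$. By Chebyshev's inequality, w.h.p. at most $K_0f$ taps are used in all, for an absolute constant $K_0$.

There are at least $f/5$ steps, and $\sum_{d\le f}\log(d/2f)\ge-2f$. By (L1), (4) and (5), the final lattice satisfies

$$
\log\det\Lambda\ge\frac f{10}\log K-2f-\frac f{100}\log K\ge f
$$

when $K$ is large.

Every subspace is spanned by its nonzero vectors of minimal support. Choose $d_0$ independent such vectors in $\Lambda$, each with coprime entries. By Hadamard's inequality, one of them, $\mathbf v$, has $\|\mathbf v\|_\infty\ge e^{f/d_0}/\sqrt f$. Minimality of its support gives property 1. The size bound and (S1) give property 2, and the definition of $F$ gives property 3. ∎

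### B. A tree, a path and links in the Tanner graph

Put $D=(j-1)(k-1)$ and fix a root variable. The *depth* of a variable is half its distance from the root. At most $2D^t$ variables have depth $t$.

A variable of depth $t$ is *regular* if exactly one of its edges leads towards the root (none if $t=0$), and each of its other edges leads to a check with no further edge to depth at most $t$.

A *summation tree* of height $\rho$ is a subtree, directed away from the root, whose variables are regular and have depth at most $\rho$. Each of its variables has at most one child check in the tree, and each of its checks has all $k-1$ children in the tree. Its variables of depth $\rho$ are called *leaves*.

On a path which alternates between variables and checks, each check has two *path variables* and $k-2$ *side variables*. A *link* between two variables $x,x'$ is a path $x,c,x'',c',x'$.

**Lemma 2.** There are constants $s$ and $a_1>0$, and an integer $\rho$ with $a_1n\le D^\rho\le n$, such that w.h.p. the Tanner graph contains a summation tree of height $\rho$, a path, and links, with the following properties.

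1. The path consists of $f\ge a_1n$ consecutive *segments*, then a stretch called the *carrier*, and then a stretch called the *summing part*.
2. At least $K_0f$ links join side variables of distinct checks of the summing part to path variables of segments, with at most $s$ links per segment. Their segment numbers, read in path order, agree w.h.p. with the beginning of a sequence satisfying (1).
3. At least $a_1(k-1)^\rho$ leaves are linked to path variables of the carrier.
4. The checks of the tree, path and links share variables only as just described. Their variables outside the tree have depth greater than $\rho$. Every other check has at most one neighbor among all their variables.

*Proof.* We expose the matching gradually, using $O(\epsilon n)$ edges in total, where $\epsilon>0$ is a small constant. Implied constants depend only on $j$ and $k$. A node is *touched* once one of its edges is exposed. A check is *pure* if exactly one of its edges is exposed.

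Each new edge lands on a touched node with probability $O(\epsilon)$. Chernoff's bound also gives the following.

**(H)** Fix, at any time, a set $\mathcal P$ of at least $n^{1/3}$ checks. Except with probability $o(1/n)$, only $O(\epsilon|\mathcal P|)$ of the edges subsequently exposed from variables land in $\mathcal P$.

*Stage 1: the tree.* Let $\rho$ be the largest integer with $D^\rho\le\epsilon n$. Since $k>j$, we have $(k-1)^\rho\ge n^{1/2}$ for large $n$. Expose, in breadth-first order, all edges at variables of depth at most $\rho$.

The root is regular w.h.p. At each tree variable of depth $t<\rho$, consider its first child check. Add this check and its $k-1$ children to the tree if all these children are regular.

At depth $t$, these decisions depend on $O((k-1)^t)$ edges, which we expose last in their respective levels. Each lands on a touched node with conditional probability $O(\epsilon D^{t-\rho})$. Each such collision spoils at most two checks, and so costs at most $2(k-1)^{\rho-t}$ leaves.

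The fraction of the $(k-1)^\rho$ possible leaves which is lost is thus dominated by $\sum_{t<\rho}2(k-1)^{-t}X_t$. Here the $X_t$ are independent binomial variables with means $O(\epsilon(k-1)^tD^{t-\rho})$. This sum has mean $O(\epsilon)$ and variance $O((k-1)^{-\rho})$. Hence w.h.p. the tree has at least $(k-1)^\rho/2$ leaves. By regularity, each leaf has a pure check, which we call its *port*.

*Stage 2: the path.* To *sprout* a check is to expose its remaining edges, and then the remaining edges of the variables reached. The sprouting is *clean* if each of these edges lands on a previously untouched node. After a clean sprouting, choose one new variable as the next path variable. Choose two of its $j-1\ge2$ new checks as *successors*.

Run depth-first search through successors, sprouting a successor only if it is still pure, and keeping the cleanly sprouted checks on a stack. Whenever the stack is empty, restart at an untouched check. Stop after $\lceil\epsilon n\rceil$ sproutings.

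W.h.p. only $O(\epsilon^2n)$ sproutings are unclean. Each of these destroys the purity of at most $jk$ other checks. Hence there are $O(\epsilon^2n)$ *failures*, meaning unclean sproutings or successors found to be impure.

A check leaves the stack only after each of its two successors has failed or has left the stack. If $x$ checks leave, then $2x\le x+O(\epsilon^2n)$. The final stack is therefore a path with $(1-O(\epsilon))\epsilon n$ checks.

Give each path variable a *source port*, namely its successor which is not on the path. Give each path check a *sink port*, namely a new check at one of its side variables. All but $O(\epsilon^2n)$ of these ports are still pure, and we discard the others.

Divide the path into three equal stretches. The second is the carrier and the third is the summing part. Cut the first into $f=\Theta(\epsilon n/s)$ segments with $s$ source ports each. A segment is a run of path variables together with the checks between them.

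*Stage 3: the links.* An *attempt* from a pure port towards a family of source ports begins by sprouting that port. It succeeds if the sprouting is clean except that its last edge lands on a pure member of the family, and if sprouting that member is then also clean. A success creates a link.

While the family has $\Omega(\epsilon n)$ pure members, an attempt succeeds with conditional probability $\Omega(\epsilon)$. By symmetry, given success, the member reached is uniform among the pure members.

Make an attempt from each sink port of the summing part which is still pure, in path order, towards the source ports of the segments. Then make an attempt from each leaf port which is still pure towards the source ports of the carrier.

By (H), w.h.p. only a fraction $O(\epsilon)$ of each of these four families is hit. Choose $\epsilon$ so that this fraction is below $\eta$. As long as this holds for the segment ports, the segment reached by the next link satisfies (1). If it ceases to hold, or when the attempts end, continue the sequence with independent uniform taps.

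W.h.p. we obtain $\Omega(\epsilon^2n)$ links of the first kind and $\Omega(\epsilon(k-1)^\rho)$ of the second. A sufficiently large $s$ makes the first number exceed $K_0f$. This proves properties 1–3.

Within the tree, property 4 follows from regularity. Every variable introduced by a path or link check was untouched when reached, so its depth exceeds $\rho$. All its other edges landed on untouched checks, except for the edge which closes a link. This proves the rest of property 4. ∎

### C. Proofs of the theorems

*Proof of Theorem 1.* Take the structure of Lemma 2, and apply Lemma 1 to its sequence of segment numbers. We identify each tap with its link. Put $g=\|\mathbf v\|_1$.

For each $i$ in the support of $\mathbf v$, choose one of its first two occurrences in $\mathcal B_0$ and give it the coefficient $\xi_t=-\operatorname{sign}(v_i)$. Give coefficient zero to the other taps of $\mathcal B_0$ and to the taps after $\mathcal B_q$. There are at least $2^{a_0f}$ ways to make these choices. Fix one of them.

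Let $T$ consist of the following checks:

- the checks of the tree;
- the checks within each segment;
- the checks along the carrier and the summing part;
- the checks of the leaf links and of the links with $\xi_t\ne0$.

We call these links *used*. The path checks separating a segment from the next segment or from the carrier are omitted. Let $U$ be the set of variables adjacent to $T$. By property 4 of Lemma 2, a check outside $T$ has at most two neighbors in $U$. Since $k\ge4$, it has at least two neighbors outside $U$.

*A signed solution on $U$.* Define $\bar{\mathbf v}\in\mathbb Z^U$ as follows.

- The path variables of segment $i$ have value $v_i$, and those of the carrier have value $g$.
- The three variables along each used link have equal values.
- Along the summing part, consecutive path variables satisfy $y'=y+\xi_tv_{i_t}$ at the check of tap $t$, and $y'=y$ elsewhere. The term $v_{i_t}$ of a used tap is the value of the linked side variable.
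- Each tree variable with a child check in the tree equals the sum of the $k-1$ children.
- All remaining variables of $U$ are zero.

The value $y$ falls from $g$ to zero during $\mathcal B_0$. By (2), it is zero at the end of every later block. Each segment has at most $s$ taps, so all values outside the tree are at most $sg$ in absolute value. A tree variable of depth $t$ has value at most $g(k-1)^{\rho-t}$. The root has value at least $a_1g(k-1)^\rho$.

At each check of $T$, the vector $\bar{\mathbf v}$ satisfies an equation with coefficients $\pm1$. Either the equation has at most three nonzero terms, or it expresses one nonnegative value as a sum of others.

*Completion to a vector of the cone.* Define

$$
\bar\nu_i=\begin{cases}|\bar v_i|/(sg),&i\in U,\\[2pt](k-1)^{\max\{\rho-\operatorname{depth}(i),\,0\}},&i\notin U.\end{cases}
$$

We verify that $\bar{\boldsymbol\nu}\in\mathcal K(\mathbf H)$. At the checks of $T$, this follows from the triangle inequality. Now let $c\notin T$.

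If $c$ is at distance greater than $2\rho$ from the root, all its neighbors have value at most $1$, and at least two have value $1$. Its inequalities therefore hold.

Otherwise $c$ is at distance $2t+1$ for some $t<\rho$. If it has no neighbor in $U$, its neighbors have values $(k-1)^{\rho-t}$ or $(k-1)^{\rho-t-1}$, and its inequalities hold. If it has a neighbor in $U$, that neighbor is a tree variable. The parent check of a tree variable belongs to $T$, so this neighbor has depth $t$ and value at most $(k-1)^{\rho-t}$. By regularity, the other $k-1$ neighbors have depth $t+1$. They lie outside $U$ and have value $(k-1)^{\rho-t-1}$, so the inequalities again hold.

Furthermore,

$$
\|\bar{\boldsymbol\nu}\|_1\le n+\sum_{t<\rho}2D^t(k-1)^{\rho-t}\le n+2D^\rho\le3n,
\qquad
\bar\nu_{\rm root}\ge\frac{a_1}{s}(k-1)^\rho .
$$

*Passage to an extreme ray.* Write $\bar{\boldsymbol\nu}$ as a sum of nonzero vectors on extreme rays. Some summand $\boldsymbol\nu$ satisfies

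$$
\frac{\nu_{\rm root}}{\|\boldsymbol\nu\|_1}\ge\frac{\bar\nu_{\rm root}}{\|\bar{\boldsymbol\nu}\|_1}\ge\frac{a_1(k-1)^\rho}{3sn}.
$$

Since $D^\rho=\Theta(n)$, we have $(k-1)^\rho=\Theta(n^{1-\beta/2})$. Therefore

$$
w(\boldsymbol\nu)\le\big(\|\boldsymbol\nu\|_1/\nu_{\rm root}\big)^2\le An^\beta .
$$

By Proposition 2, the vector $(\operatorname{sign}(\bar v_i)\nu_i)_{i\in U}$ vanishes wherever $\bar{\mathbf v}$ does, and satisfies the same equation at every check of $T$. It is thus constant along each segment, and these constants vanish outside the support of $\mathbf v$. It also vanishes on the path at the ends of the blocks, so the constants satisfy (2). By Lemma 1, they equal $\lambda\mathbf v$ for some real $\lambda$.

The equations of $T$, together with the zero at the end of $\mathcal B_0$, now determine all the other values on $U$. The whole vector therefore equals $\lambda\bar{\mathbf v}$. Since $\nu_{\rm root}>0$, we have $\lambda>0$.

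*Degree and number.* Let $\mathbf z$ be a nonzero integer vector on the ray of $\boldsymbol\nu$. Its values on the segments are a positive multiple of $(|v_1|,\dots,|v_f|)$. The multiplier is an integer, because the entries of $\mathbf v$ are coprime. Hence $\max_iz_i\ge e^{a_0f}$, and the degree of the ray is at least $e^{a_0f}$.

Finally, the side variable at a tap of $\mathcal B_0$ is nonzero on this ray exactly when that tap was chosen. Distinct choices thus give distinct rays. As $f\ge a_1n$, the theorem follows. ∎

*Proof of Theorem 2.* By padding with zeros, it suffices to treat the largest permitted $N$. Form $N$ groups of $\lfloor f/N\rfloor$ consecutive segments. By (H) and a union bound, w.h.p. every group keeps at least half of its source ports pure throughout Stage 3. While this holds, each tap reaches a given group with conditional probability at least $1/(4N)$.

Form $2N$ consecutive blocks of $\lfloor f/(2N)\rfloor$ taps. The probability that a given block misses a given group, while the purity condition holds, is at most $\exp(-f/(16N^2))$. This is at most $n^{-2}$ when $a'$ is small. So w.h.p. every block reaches every group.

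Now let $\mathbf G$ be given. For each entry $G_{li}=1$, use one link from block $2l-1$ to group $i$. For each entry $G_{li}=-1$, use one link from block $2l$ to group $i$. Let $T$ consist of the path checks within the groups, those of the summing part, and those of the used links. Let $U$ be the set of their neighbors.

Define a face by the following conditions.

- Every variable of $U$ is zero unless it is a path variable or lies along a used link.
- The path variable of the summing part is zero before block $2l-1$ and after block $2l$, for every $l$.
- At a used tap with side value $x$ and consecutive path values $y,y'$, we have $y'=y+x$ in odd blocks and $y=y'+x$ in even blocks.

On this face, the path variables of group $i$ have a common value $y_i\ge0$, and the conditions force $\mathbf G\mathbf y=\mathbf 0$. Conversely, any such $\mathbf y$ gives nonnegative values on $U$ which satisfy these conditions. Give all other variables a common, sufficiently large value. Every check outside $T$ has at least two of these variables, so the resulting vector lies in the face. ∎

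## IV. Examples and Discussion

For the $(3,6)$-regular and $(4,8)$-regular ensembles considered in [1], the exponent is $\beta\approx0.602$ and $\beta\approx0.722$ respectively. Theorem 1 has three consequences for these ensembles, and for all others with $3\le j<k$. Each holds w.h.p.

*The spectrum near zero.* A degree-$M$ pseudocodeword satisfies $w(\mathbf z)\ge\|\mathbf z\|_1/M$, and its support is a stopping set. By [9], each fixed layer is therefore empty below some positive relative pseudoweight. In contrast, for every $\alpha>0$ there are at least $e^{an}$ minimal pseudocodewords of pseudoweight at most $\alpha n$, with $a$ independent of $\alpha$. The growth rate of their cumulative distribution thus stays bounded away from zero as $\alpha\to0$. This remains true after all layers of degree below $e^{an}$ are removed.

*The union bound.* With unit-energy signalling and noise variance $\sigma^2$, the union bound for LP decoding is $\sum Q(\sqrt{w(\boldsymbol\nu)}/\sigma)$. Here the sum runs over the minimal pseudocodewords, and $Q$ is the Gaussian tail function. For every fixed $\sigma>0$ and large $n$, this sum is at least

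$$
e^{an}\,Q\big(\sqrt{An^\beta}/\sigma\big)\ge e^{an/2}.
$$

The divergence is a failure of the bound and does not imply failure of the decoder. Indeed, LP decoding of regular codes of logarithmic girth is reliable at high signal-to-noise ratio [19].

*Graph-cover decoding.* Take one of the rays of Theorem 1. Some cost vector vanishes on this ray and is positive on the rest of the cone. The nonzero pseudocodewords of degree below $e^{an}$ form a finite set which avoids the ray. Perturbing the cost vector therefore gives a nonempty open set of channel outputs on which the LP decoder rejects the zero word, although the zero word is the unique optimum in every cover of degree below $e^{an}$. By Proposition 1, covers of degree $e^{O(n)}$ detect every such failure.

The constants obtained here are very small, and we have not determined the exact exponential rates. We also do not claim that most minimal pseudocodewords, or the output of the LP decoder on a typical noise vector, have exponential degree. Deciding this would require a version of Lemma 1 in which the equations cannot be chosen.
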